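# Simple and Corrected Privacy Proofs for Greedy Set Union

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Carvalho, Wang, and Gondara (2022), which states that their greedy set union mechanism **GW** is $(\varepsilon,\delta)$-differentially private for every cutoff $\Gamma\ge1$. The theorem is false as stated, so it cannot be proved at full strength: four users give a counterexample. We prove two replacements. First, if the noise is redrawn whenever it exceeds the release threshold, the guarantee holds over the whole claimed parameter range, with the same histogram, noise scale and threshold. The proof is a short comparison of two densities. Second, we determine exactly when the unmodified mechanism is private, and so prove the original theorem in every case in which it is true. It holds for all integer cutoffs and fails for all irrational ones.

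## 1 Introduction

Many analyses begin by listing the items that occur in a dataset, such as words or search queries. A rare item can identify its owner, so the list itself needs protection. Differential Privacy (DP) (Dwork et al. 2006) makes this requirement precise. Call two datasets *neighbors* if one is the other plus one user. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$$

for all neighbors $D,D'$, in either order, and all sets $O$ of outputs.

### 1.1 Differentially Private Set Union

We use the formulation of Gopi et al. (2020).

**Problem 1 (DPSU).** *Each user $i$ holds a finite set $W_i$ from an unbounded universe. Release as much of $\cup_iW_i$ as possible, and nothing outside it, under $(\varepsilon,\delta)$-DP.*

Carvalho, Wang, and Gondara (2022), henceforth CWG, proposed **GW** for this problem. Each user spends one unit of weight on their items, most frequent first, raising no item above a cutoff $\Gamma$. Laplace noise of scale $\lambda=1/\varepsilon$ is added, and an item is released if its noisy weight exceeds

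$$\rho=1-\lambda\log(2\delta).\tag{1}$$

Their Theorem 1 claims that **GW** is $(\varepsilon,\delta)$-DP whenever

$$\varepsilon>0,\qquad 0<\delta<1,\qquad \Gamma\ge1.\tag{2}$$

We assume (1) and (2) throughout.

### 1.2 Contributions

**A counterexample:** An added user can free the budgets of later users, who then give weight to items that would otherwise have none. This refutes the claimed theorem.

**A short proof for all parameters:** Conditioning the noise to be at most $\rho$ restores the claim throughout (2). The proof does not count newly weighted items or condition on the output. No item's release probability falls by more than $\delta e^{-\varepsilon}$.

**The exact range of the original theorem:** Unmodified **GW** is private if and only if $\Gamma$ is rational and its denominator satisfies one explicit inequality.

Section 2 reviews earlier work. Section 3 gives the counterexample and the corrected theorem, Section 4 treats knowledge transfer, and Section 5 analyzes the unmodified mechanism. All proofs are self-contained.

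## 2 Related Work

Thresholding a noisy histogram goes back to Korolova et al. (2009). Gopi et al. (2020) introduced the cutoff and let each update depend on earlier ones. CWG made the updates greedy and removed the limit on items per user, obtaining Algorithm 1 with $\xi=\mathrm{Lap}(0,\lambda)$.

**Algorithm 1: Greedy set union with noise distribution $\xi$**

```
   Phase 1: build the histogram
1: H ← 0
2: for each user i, in the global order:
3:     budget ← 1
4:     for each item u in the list of user i:
5:         w ← min(budget, Γ − H[u])
6:         H[u] ← H[u] + w;  budget ← budget − w
   Phase 2: add noise and compare with ρ
7: for each u with H[u] > 0:
8:     draw X_u independently from ξ
9:     output u if H[u] + X_u > ρ
```

A user's *list* is $W_i$ sorted by that user's item frequencies, with ties broken by a fixed rule. Every finite list of distinct items can occur. Adding a user leaves the relative order of the others unchanged.

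Two conventions follow the account of **GW** by Swanberg, Desfontaines, and Haney (2023): a user stops when their list runs out, and only items of positive weight receive noise. Read literally, CWG's pseudocode also adds noise to items of weight zero. Section 5.2 shows that the claim then fails for all parameters.

The only earlier privacy argument for **GW** that we know is CWG's, and we know of no earlier report of its failure. The error that Kulkarni (2026) found in the work of Gopi et al. concerns a different update rule and its $\ell_2$ sensitivity.

Several of our ingredients are known. The invariant in Lemma 1 is due to Gopi et al. and was also used by CWG; we derive it from a formula for the update. The split into old and new items in Theorem 4 also follows those papers.

Truncated Laplace noise was analyzed by Geng et al. (2018). Lyu and Talwar (2024, Section 6.2) use two-sided truncation for sparse histograms, charging each coordinate in proportion to its change. Harrison and Manurangsi (2026, Section 6) observe, for one item per user, that truncating on the right preserves privacy and lowers release probabilities by at most $\delta$. Our correction combines these two ideas, and log-concavity gives exactly the threshold (1).

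## 3 Main Results

From now on $D'$ is $D$ plus one user, and $H'$ and $H$ are their histograms. Inequalities between vectors are coordinatewise.

### 3.1 A Counterexample

Let $\Gamma=3/2$, $\varepsilon=1$ and $\delta=0.01$. The dataset $D'$ consists of the four users in Table 1, in that order, and $D$ omits user 3.

| User | List | Weight added in $D$ | Weight added in $D'$ |
|---|---|---|---|
| 1 | $(a,x)$ | $1$ to $a$ | $1$ to $a$ |
| 2 | $(b)$ | $1$ to $b$ | $1$ to $b$ |
| 3 | $(a,z)$ | absent | $1/2$ to $a$, $1/2$ to $z$ |
| 4 | $(a,b,y)$ | $1/2$ to $a$, $1/2$ to $b$ | $1/2$ to $b$, $1/2$ to $y$ |

*Table 1: One added user brings two items into the histogram.*

On $D$, **GW** never outputs $y$ or $z$. On $D'$, it outputs each independently with probability $\frac12e^{-(\rho-1/2)}=\delta e^{-1/2}$. The event that at least one appears thus has probability $0$ on $D$ and

$$1-(1-0.01\,e^{-1/2})^2>0.012>\delta$$

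on $D'$. Hence **GW** is not $(\varepsilon,\delta)$-DP.

The error lies in CWG's Lemma 2. It assumes that an item which can be output on only one of the datasets received its weight from the added user. Here $y$ receives its weight from user 4.

### 3.2 Greedy Update

The sensitivity bound claimed by CWG is correct.

**Lemma 1.** *$H\le H'$ and $\|H'-H\|_1\le1$.*

*Proof.* Suppose a user with list $(u_1,\dots,u_m)$ updates a histogram $G$ with values in $[0,\Gamma]$. Put $g_j=\sum_{k\le j}(\Gamma-G[u_k])$, with $g_0=0$. The user spends $\min\{1,g_j\}$ on the first $j$ items, so the new weight of $u_j$ is

$$\min\bigl\{\Gamma,\ G[u_j]+1-\min\{1,g_{j-1}\}\bigr\}.$$

Each $g_j$ is nonincreasing in $G$. So the updated histogram is nondecreasing in $G$, and the total spent is nonincreasing in $G$.

Both claims hold just after the added user's turn. By the preceding observation, each later user preserves $H\le H'$ and does not increase $\sum_u(H'[u]-H[u])$. $\square$

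### 3.3 The Corrected Mechanism: GW-T

Let **GW-T**, for **GW** with **T**runcation, be Algorithm 1 with $\mathrm{Lap}(0,\lambda)$ noise conditioned to be at most $\rho$. Equivalently, each $X_u$ is redrawn until $X_u\le\rho$.

For an unconditioned $X\sim\mathrm{Lap}(0,\lambda)$, define

$$K(h)=\Pr[h+X\le\rho].$$

This function is decreasing and takes values in $(0,1)$.

**Lemma 2.** *The function $\log K$ is concave. Also $1-K(h)\le\delta e^{\varepsilon(h-1)}$, with equality for $h\le\rho$. In particular, $K(1)\ge1-\delta$.*

*Proof.* The derivative of $\log\Pr[X\le x]$ is $\varepsilon$ for $x\le0$ and $\varepsilon/(2e^{\varepsilon x}-1)$ for $x\ge0$, so it is nonincreasing. The density of $X$ is at most $\frac\varepsilon2e^{-\varepsilon x}$, with equality for $x\ge0$. Integrate this over $x>\rho-h$ and use (1). $\square$

**Theorem 1.** ***GW-T** is $(\varepsilon,\delta)$-DP for all $\varepsilon>0$, $0<\delta<1$ and $\Gamma\ge1$, with $\lambda=1/\varepsilon$ and $\rho$ from (1).*

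*Proof.* The noise is at most $\rho$, so an item of weight zero would never pass the threshold. We may therefore view both runs as adding noise on the same finite set $V=\operatorname{supp}H'$ and then thresholding. The two noisy vectors have densities

$$f(v)=c\,e^{-\varepsilon\|v-H\|_1}\,\mathbf 1[v\le H+\rho],\qquad f'(v)=c\,e^{-\varepsilon\|v-H'\|_1}\,\mathbf 1[v\le H'+\rho],$$

with the same constant $c$. By Lemma 1, $f\le e^\varepsilon f'$ everywhere, and $f'\le e^\varepsilon f$ on $R=\{v:v\le H+\rho\}$. Both DP inequalities follow by integration once we show that $\int_Rf'\ge1-\delta$.

The inequality $K(h)/K(0)\ge(1-\delta)^h$ holds at $h=0$ and $h=1$. By concavity of $\log K$, it holds on $[0,1]$. The differences $d_u=H'[u]-H[u]$ are nonnegative and sum to at most $1$, so

$$\int_Rf'=\prod_{u\in V}\frac{K(d_u)}{K(0)}\ge(1-\delta)^{\sum_ud_u}\ge1-\delta.\qquad\square$$

### 3.4 Utility Comparison

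**Theorem 2.** *For every dataset $D$ and item $u$,*

$$0\le\Pr[u\in\textbf{GW}(D)]-\Pr[u\in\textbf{GW-T}(D)]\le\delta e^{-\varepsilon}.$$

*Proof.* At weight zero both probabilities vanish. At weight $h>0$ their difference is $\frac{K(h)}{K(0)}(1-K(0))$. The first factor is at most $1$, and the second is at most $\delta e^{-\varepsilon}$ by Lemma 2. $\square$

CWG's default parameters are $\varepsilon=3$ and $\delta=e^{-10}$, and their largest sensitive vocabulary has 1,300,123 items. At these parameters the correction loses fewer than three items in expectation on each of their datasets. Their reported outputs for **GW** exceed 17,000 items.

## 4 Knowledge Transfer

CWG's variant **GW-KT** sorts each user's items by their counts in a public dataset. The counterexample in Table 1 applies to it whenever the public counts decrease in the order $a,b,x,y,z$. The same correction works.

**Theorem 3.** ***GW-KT** with noise conditioned to be at most $\rho$ is $(\varepsilon,\delta)$-DP throughout (2).*

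*Proof.* Theorem 1 uses only one property of the lists: a user present in both datasets has the same list in both. Sorting by public counts has this property. $\square$

## 5 The Unmodified Mechanism

### 5.1 Impact of the Cutoff

We now determine when CWG's theorem holds for **GW** itself. The next lemma generalizes the effect seen in Table 1.

**Lemma 3.** *Let $s,t\in(0,1)$ be fractional parts of positive integer multiples of $\Gamma$, with $s+t\ge1$. Let $N\le1/s$ be a positive integer. Then there are neighbors $D,D'$ and $N$ items that each have weight $0$ in $H$ and weight $1-t$ in $H'$.*

*Proof.* Take a list of $k$ fresh items, shared by $\lfloor k\Gamma\rfloor$ users. These users fill the items in order. Since $\Gamma\ge1$, they leave the last item with a gap of $k\Gamma-\lfloor k\Gamma\rfloor$ below the cutoff. Begin both datasets with $2N$ such blocks, producing items $a_1,\dots,a_N$ with gap $s$ and $b_1,\dots,b_N$ with gap $t$.

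In $D'$ only, next place a user with list $(a_1,\dots,a_N)$. This user fills all these items, since $Ns\le1$. End both datasets with $N$ users, the $j$th having list $(a_j,b_j,y_j)$ for a fresh item $y_j$. In $D$, the first two items absorb the whole budget, since $s+t\ge1$. In $D'$, the item $y_j$ receives $1-t$. $\square$

**Theorem 4.** ***GW** is $(\varepsilon,\delta)$-DP if and only if $\Gamma$ is rational and its denominator $q$ in lowest terms satisfies*

$$K(1/q)^q\ge1-\delta.\tag{3}$$

*Every integer cutoff satisfies (3). For irrational $\Gamma$, **GW** is not $(\varepsilon',\delta')$-DP for any finite $\varepsilon'$ and any $\delta'<1$.*

*Proof.* **Sufficiency.** Call $u$ *new* if $H[u]=0<H'[u]$. All weights are multiples of $1/q$. By Lemma 1, the weights of new items therefore lie in $[1/q,1]$ and sum to at most $1$. The inequality $K(h)\ge(1-\delta)^h$ holds at both ends of this interval, by (3) and Lemma 2, and hence throughout it by log-concavity. So the event $E$ that $\mathbf{GW}(D')$ contains no new item satisfies

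$$\Pr[E]=\prod_{u\text{ new}}K(H'[u])\ge1-\delta.$$

The set $A=\mathbf{GW}(D')\cap\operatorname{supp}H$ is independent of $E$ and equals $\mathbf{GW}(D')$ on $E$. Both $A$ and $\mathbf{GW}(D)$ come from thresholding Laplace vectors on $\operatorname{supp}H$. By Lemma 1, the densities of these vectors are within a factor $e^\varepsilon$ of each other. Thus, for every $O$,

$$\Pr[\mathbf{GW}(D')\in O]-\delta\le\Pr[A\in O]\le e^\varepsilon\Pr[\mathbf{GW}(D)\in O]$$

and

$$\begin{aligned}\Pr[\mathbf{GW}(D)\in O]-\delta&\le\Pr[E]\Pr[\mathbf{GW}(D)\in O]\\&\le e^\varepsilon\Pr[E]\Pr[A\in O]\le e^\varepsilon\Pr[\mathbf{GW}(D')\in O].\end{aligned}$$

**Necessity.** For the datasets of Lemma 3, the event that some $y_j$ is output has probability $0$ on $D$ and $1-K(1-t)^N$ on $D'$. Privacy requires the latter to be at most $\delta$.

If $q=1$, then (3) holds by Lemma 2. If $q\ge2$, each of $1/q,\dots,(q-1)/q$ is the fractional part of a positive multiple of $\Gamma$. Taking $s=1/q$, $t=1-1/q$ and $N=q$ gives (3).

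If $\Gamma$ is irrational, these fractional parts are dense in $(0,1)$. For any $N$, choose $s<1/N$ and $t>1-s$. The probability on $D'$ is then at least $1-K(0)^N$, which tends to $1$. $\square$

For $\delta\le1/2$, condition (3) reads

$$\bigl(1-\delta e^{-\varepsilon(1-1/q)}\bigr)^q\ge1-\delta.$$

If $q\ge2$, this fails for small $\varepsilon$. The integers are therefore the only cutoffs for which CWG's claim holds for all $\varepsilon$ and $\delta$.

CWG's default cutoff is $\Gamma=\rho+3\lambda=(16-\log2)/3$, which is irrational. In exact arithmetic, **GW** has no nontrivial DP guarantee at that setting. This is a statement about worst-case datasets, and we make no claim about leakage in their experiments.

### 5.2 Impact of Zero Weights

Suppose Laplace noise is added to every item of $\cup_iW_i$, as in line 9 of CWG's Algorithm 1. Add one user holding $N$ fresh items. The probability of outputting one of them rises from $0$ to at least $1-K(0)^N$, which tends to $1$. Under this reading, the claim fails for every choice of parameters. For **GW-T**, the two readings give the same output distribution.

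### 5.3 Impact of User Order

CWG fix a global order of users, but shuffling them would not rescue the claim. Process the users of Table 1 in uniformly random order, with $\Gamma=3/2$. The items $a$ and $b$ always get positive weight.

- In $D$, the only other item that can get weight is $x$, and it does so exactly when user 4 precedes user 1. Hence $\mathbb E|\operatorname{supp}H|=5/2$.
- In $D'$, each of $x$ and $z$ gets weight exactly when its owner is not first among users 1, 3 and 4. The item $y$ gets weight exactly when user 4 is last of all. Hence $\mathbb E|\operatorname{supp}H'|=2+\frac43+\frac14=\frac{43}{12}$.

Fix $\delta=10^{-3}$ and let $\varepsilon\to0$. By Lemma 2, the release probability of each item of positive weight tends to $\delta$. In the limit, a nonempty output has probability at most $\frac52\delta$ on $D$. On $D'$, Bonferroni's inequality for five items gives probability at least

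$$\tfrac{43}{12}\delta-10\delta^2>\tfrac52\delta+\delta.$$

So $(\varepsilon,\delta)$-DP fails for all sufficiently small $\varepsilon$.

## 6 Conclusion

The published privacy theorem for **GW** fails because one added unit of weight can spread over many new items. It remains true exactly for the rational cutoffs satisfying (3), so rounding the cutoff up to an integer is one remedy. Truncating the noise at the threshold is another, and it covers every cutoff. Its proof needs only monotonicity of the greedy update and a comparison of two densities.
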